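# A Short Proof of Taylor's Formula with High-Order Subdifferential Remainder for Vector-Valued $C^{k,1}$ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Taylor formula of He and Zhang for $C^{k,1}$ functions from $\mathbb R^n$ to $\mathbb R^m$, in which the remainder comes from the closed convex hull of the $(k+1)$th order subdifferentials along the open segment. The proof uses the definition of the subdifferential and classical real analysis, and no rule of nonsmooth calculus. As an application, we recover their sufficient condition for a sharp local Pareto solution when this subdifferential is positive definite and the lower-order terms vanish under a scalarization.

## 1. Introduction

Hiriart-Urruty, Strodiot, and Nguyen [1] expanded real-valued $C^{1,1}$ functions by means of a generalized Hessian, and Luc [2] obtained the corresponding formula for real-valued $C^{k,1}$ functions. Guerraggio and Luc [3] used a second-order expansion of this kind in vector optimization. He and Zhang [4, Theorem 2] proved the formula for $C^{k,1}$ functions from $\mathbb R^n$ to $\mathbb R^m$ and derived high-order optimality conditions from it. For a survey, see [5].

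The proof in [4] restricts the function to a line by a chain rule for high-order subdifferentials. It then applies Lebourg's mean value theorem to each scalarization of an auxiliary function, expands the resulting subdifferential by sum and product rules, and ends with a separation argument. One can shorten this by quoting Luc's formula for each scalarization, or by inserting the chain rule into the integral remainder. Either shortcut still relies on a calculus theorem for generalized Jacobians, because a scalarization or a restriction of $D^kf$ may be differentiable at points where $D^kf$ is not. Schuricht [7] has recently simplified the first-order calculus rules, including the vector mean value theorem, after developing a theory of finitely additive density measures.

In this paper we prove the full formula without any such calculus. The closest earlier argument is Clarke's proof of the vector mean value theorem [6, Proposition 2.6.5], which concerns $k=0$ and the closed segment. From it we take the idea of moving the segment so that the derivative exists almost everywhere on it. Clarke returns to the original segment by upper semicontinuity of the generalized Jacobian. We instead estimate the distance from a weighted mean of derivatives to the required convex set. This one estimate handles every order, all components at once, and the open segment. It needs no chain rule for subdifferentials, nonsmooth mean value theorem, semicontinuity result, or scalarization. The results themselves are those of [4], and our contribution is the shorter proof.

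Section 2 fixes the notation and lists the classical facts we use. Section 3 proves the Taylor formula and its local form. Section 4 deduces the sufficient optimality condition.

## 2. Preliminaries

Throughout, $k\ge 0$ is an integer, $\mathbb R^n$ and $\mathbb R^m$ carry their Euclidean norms, $B(a,\delta)$ is an open ball, and $d(\cdot,S)$ is the distance to a set $S$. Let $\mathcal L$ be the finite-dimensional space of $(k+1)$-linear mappings from $(\mathbb R^n)^{k+1}$ to $\mathbb R^m$, with the operator norm. We abbreviate the $i$-tuple $(u,\dots,u)$ to $u^i$, and $D^0f(x)(u^0)$ means $f(x)$.

A function $f:\mathbb R^n\to\mathbb R^m$ is of class $C^{k,1}$ if it is $k$ times differentiable and $D^kf$ is locally Lipschitz. Rademacher's theorem states that a locally Lipschitz mapping between finite-dimensional spaces is differentiable almost everywhere [9]. Hence $D^{k+1}f(z)\in\mathcal L$ exists for all $z$ outside a Borel null set $N$. Being a limit of difference quotients of $D^kf$, this derivative is Borel measurable on $\mathbb R^n\setminus N$ and is bounded on bounded sets wherever it exists.

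As in [2, 4], the $(k+1)$th order subdifferential is

$$
\partial^{k+1}f(x):=\operatorname{co}\Big\{\lim_{j\to\infty}D^{k+1}f(z_j):\ z_j\to x,\ D^{k+1}f(z_j)\text{ exists}\Big\}. \tag{1}
$$

It is nonempty, since $\mathbb R^n\setminus N$ is dense and the derivatives are locally bounded. For $x,u\in\mathbb R^n$, put

$$
\operatorname{clco}\partial^{k+1}f(x,x+u):=\operatorname{clco}\bigcup_{0<t<1}\partial^{k+1}f(x+tu). \tag{2}
$$

Besides Rademacher's theorem, we use Fubini's theorem, the bounded convergence theorem, Jensen's inequality, and the classical integral remainder. We recall the last of these with its proof.

**Lemma 1.** *If $\varphi:\mathbb R\to\mathbb R^m$ is of class $C^{k,1}$, then*

$$
\varphi(1)-\sum_{i=0}^k\frac{\varphi^{(i)}(0)}{i!}=\frac1{k!}\int_0^1(1-t)^k\varphi^{(k+1)}(t)\,dt. \tag{3}
$$

*Proof.* The function $\psi(t):=\sum_{i=0}^k(1-t)^i\varphi^{(i)}(t)/i!$ is Lipschitz on $[0,1]$, so $\psi(1)-\psi(0)=\int_0^1\psi'(t)\,dt$. Its derivative telescopes to $(1-t)^k\varphi^{(k+1)}(t)/k!$ almost everywhere, which gives (3). □

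## 3. Taylor's Formula in Terms of the High-Order Subdifferential

The following is [4, Theorem 2].

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be of class $C^{k,1}$, and let $x,u\in\mathbb R^n$. Then some $A\in\operatorname{clco}\partial^{k+1}f(x,x+u)$ satisfies*

$$
f(x+u)-f(x)=\sum_{i=1}^k\frac1{i!}D^if(x)(u^i)+\frac1{(k+1)!}A(u^{k+1}). \tag{4}
$$

*Proof.* Write $K$ for the closed convex set (2), and let $w(t):=(k+1)(1-t)^k$, a probability density on $(0,1)$.

For each $t$, the set $\{z:z+tu\in N\}$ is null. By Fubini's theorem, almost every $z$ therefore satisfies $z+tu\notin N$ for almost every $t\in(0,1)$. Choose such points $x_j\to x$. The functions $G_j(t):=D^{k+1}f(x_j+tu)$ are defined almost everywhere and uniformly bounded. Lemma 1, applied to $\varphi(t)=f(x_j+tu)$, gives

$$
f(x_j+u)-\sum_{i=0}^k\frac1{i!}D^if(x_j)(u^i)=\frac{A_j(u^{k+1})}{(k+1)!},
\qquad A_j:=\int_0^1G_j(t)\,w(t)\,dt. \tag{5}
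$$

For almost every $t\in(0,1)$, all the $G_j(t)$ are defined. They form a bounded sequence whose cluster points lie in $\partial^{k+1}f(x+tu)\subset K$ by definition (1), so $d(G_j(t),K)\to0$. Since $d(\cdot,K)$ is convex and continuous, Jensen's inequality and bounded convergence give

$$
d(A_j,K)\le\int_0^1 d\big(G_j(t),K\big)\,w(t)\,dt\longrightarrow0. \tag{6}
$$

Thus a subsequence of the bounded sequence $(A_j)$ converges to some $A\in K$. Since $f,Df,\dots,D^kf$ are continuous, passing to the limit in (5) along this subsequence yields (4). □

The local form of the formula [4, Corollary 3] also follows without subdifferential calculus.

**Corollary 3.** *Let $f:\mathbb R^n\to\mathbb R^m$ be of class $C^{k,1}$, and let $a\in\mathbb R^n$. For each $u\in\mathbb R^n$ one can choose $A_u\in\partial^{k+1}f(a)$ and $r(u)\in\mathcal L$ so that $r(u)\to0$ as $u\to0$ and*

$$
f(a+u)=\sum_{i=0}^k\frac1{i!}D^if(a)(u^i)+\frac1{(k+1)!}A_u(u^{k+1})+r(u)(u^{k+1}). \tag{7}
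$$

*Proof.* The limits in (1) form a closed bounded subset of $\mathcal L$, so their convex hull $P:=\partial^{k+1}f(a)$ is compact. Let $B_u$ be the mapping given by Theorem 2 for $a$ and $u$. Let $A_u$ be a point of $P$ nearest to $B_u$, and put $r(u):=(B_u-A_u)/(k+1)!$. Then (7) holds, and it remains to show that $d(B_u,P)\to0$ as $u\to0$.

Fix $\varepsilon>0$. There is $\delta>0$ such that $d(D^{k+1}f(z),P)\le\varepsilon$ at every $z\in B(a,\delta)$ where the derivative exists. Otherwise, local boundedness would produce a limit as in (1) lying outside $P$. The set $\{A:d(A,P)\le\varepsilon\}$ is closed and convex, so it contains $\partial^{k+1}f(z)$ for every $z\in B(a,\delta)$. It therefore contains $B_u$ whenever $\|u\|<\delta$. □

## 4. Positive Definiteness and a Sufficient Optimality Condition

Let $C\subset\mathbb R^m$ be a closed convex cone with nonempty interior, and let $C^+:=\{c^*:\langle c^*,c\rangle\ge0\text{ for all }c\in C\}$. A point $\bar x$ is a *local Pareto solution* for the $C$-minimization of $f$ if, for all $x$ near $\bar x$, the inclusion $f(\bar x)-f(x)\in C$ implies $f(x)=f(\bar x)$. Following [4, 8], we call $\partial^{k+1}f(\bar x)$ *positive definite* with respect to $C$ if

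$$
A(h^{k+1})\in\operatorname{int}C\qquad\text{for all }A\in\partial^{k+1}f(\bar x),\ h\ne0. \tag{8}
$$

The next result is [4, Theorem 6], a nonsmooth counterpart of results of Zheng and Yang [8]. We keep the scalarization used in [4], and replace its preparatory proposition on positive definiteness by taking a minimum.

**Theorem 4.** *Let $f:\mathbb R^n\to\mathbb R^m$ be of class $C^{k,1}$, and let $\partial^{k+1}f(\bar x)$ be positive definite with respect to $C$. Assume that some $c^*\in C^+$ with $\|c^*\|=1$ satisfies*

$$
\sum_{i=1}^k\frac1{i!}\big\langle c^*,D^if(\bar x)(u^i)\big\rangle=0\qquad\text{for all }u\in\mathbb R^n. \tag{9}
$$

*Then $\bar x$ is a local Pareto solution, and for some $\eta,\delta>0$,*

$$
\eta\|x-\bar x\|\le d\big(f(x)-f(\bar x),-C\big)^{1/(k+1)}\qquad\text{for all }x\in B(\bar x,\delta). \tag{10}
$$

*Proof.* A nonzero element of $C^+$ is strictly positive on $\operatorname{int}C$. By (8) and compactness,

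$$
\gamma:=\frac1{(k+1)!}\min\big\{\langle c^*,A(h^{k+1})\rangle:\ A\in\partial^{k+1}f(\bar x),\ \|h\|=1\big\}>0. \tag{11}
$$

Apply Corollary 3 at $\bar x$, and choose $\delta>0$ so that $\|r(u)\|\le\gamma/2$ for $\|u\|<\delta$. For $x\in B(\bar x,\delta)$ and $c\in C$, relations (7), (9), and (11) give

$$
\frac\gamma2\|x-\bar x\|^{k+1}\le\langle c^*,f(x)-f(\bar x)\rangle\le\langle c^*,f(x)-f(\bar x)+c\rangle\le\|f(x)-f(\bar x)+c\|. \tag{12}
$$

Taking the infimum over $c\in C$ proves (10) with $\eta=(\gamma/2)^{1/(k+1)}$. Finally, if $x\in B(\bar x,\delta)$ and $f(\bar x)-f(x)\in C$, then the right side of (10) vanishes, so $x=\bar x$. □
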